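# Provable Limits of Overparameterization in Model Compression: From a Factor of Two to Worse than Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a large trained model can be better than training a small one. We determine how large this advantage is for ReLU random features with low-rank quadratic targets. We derive the exact high-dimensional risk of minimum-norm training followed by magnitude pruning and retraining on the same data. No Gaussian equivalence is assumed. Three limits follow. First, for a rank-one target and moderately many noiseless samples, pruning any polynomially wide network to $s$ neurons is no better than training $2s$ random neurons from scratch. Second, for a sum of $k$ squares the gain from pruning is exactly $2/k$, so pruning can be worse than random selection by an arbitrarily large factor. Third, more data can destroy a successful pruned model: at an explicit sample size, its excess risk jumps from zero to that of the best affine predictor. The lower bounds hold for every way of refitting the surviving output weights.

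## 1 Introduction

A common way to obtain a small network is to train a wide one, keep its largest weights, and retrain. Chang, Li, Oymak and Thrampoulidis [1] proved that overparameterization can benefit pruning in linear Gaussian models. They also studied ReLU random features with a quadratic target, using experiments and a conjectured Gaussian equivalence. At fixed sparsity the risk was smallest at large widths, which they attributed to least squares choosing good neurons from a larger pool. We ask: *How much can a larger pool be worth? Are the neurons with the largest weights always better than random ones?*

**Contributions:** We answer both questions in the random features model of [1], with input dimension $d$, $n$ samples, width $p$, and about $d^2$ surviving neurons.

**(a) Exact risk:** We compute the risk of train→prune→retrain. The effect of pruning is captured by one small covariance matrix (Theorem 1).

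**(b) Limits of width:** For a sum of $k$ squares, noiseless labels and $d^2\ll n\ll d^3$, pruning multiplies the ratio of explained to unexplained quadratic variance by $2/k$, whatever the polynomial width (Corollary 1). The pool itself is not the obstacle. Replacing half of the selected neurons by random ones makes the excess risk vanish (Proposition 1).

**(c) Limits of data:** As $n$ grows, the gain rises to order $\log p$. It then collapses to a constant at a sharp threshold (Theorem 2 and Corollary 2).

### 1.1 Prior Art

**Neural network pruning:** The closest works are [1] and Li et al. [2], who ask for sharp performance bounds for pruned random features. The theorems of [1] concern linear Gaussian models before retraining. Its random features and retraining formulas are not proved. Neuron pruning of untrained networks is studied in [3, 4, 5]. Greedy selection [6] and iterative pruning of sparse random features [7] have also been studied. Experiments show that training from scratch can match structured pruning [8], and that width can impede pruning [9]. We know of no earlier rigorous risk formula for a pruned and retrained ReLU interpolator.

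**Random features in high dimension:** Dense models in polynomial scalings are analyzed in [10, 11, 12]. We use the spherical harmonic decomposition of these works. Our unpruned baseline is the analogue of the approximation curve of Hu, Lu and Misiakiewicz [12], and we claim no novelty for it. Wen et al. [13] show that Gaussian equivalence can fail in the quadratic scaling. In all these works the neurons are independent of the data. Ours are a data-dependent, polynomially small fraction of the pool.

## 2 Problem Setup

**Data:** The inputs $a_1,\dots,a_n$ and weights $r_1,\dots,r_p$ are independent $\mathcal N(0,I_d)$ vectors. The feature matrix is $X_{ij}=(r_j\cdot a_i)_+$. The labels are $y_i=f(a_i)+\sigma z_i$, with independent standard normal $z_i$ and
$$f(a)=v\cdot a+\sum_{l=1}^k m_l\,(u_l\cdot a)^2,$$
where $u_1,\dots,u_k$ are orthonormal. The experiment in [1] has $k=1$, $m_1=1$ and $\sigma=0$. The excess risk is
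$$\mathcal E(\beta)=\mathbb E_a\Big(f(a)-\sum_j\beta_j(r_j\cdot a)_+\Big)^2 .$$
For $\Delta\subset[p]$, let $\hat\beta(\Delta)$ be the least-squares fit using the features in $\Delta$.

**Pruning algorithm:**

1. Train the minimum-norm solution $\hat\beta=X^\dagger y$.
2. Let $\hat\Delta$ index the $s$ largest values of $|\hat\beta_j|$ (magnitude pruning) or of $(X^\top X)_{jj}^{1/2}|\hat\beta_j|$ (Hessian pruning).
3. Retrain on the same data to obtain $\hat\beta^{RT}=\hat\beta(\hat\Delta)$.

**Benchmarks:** The small model trained from scratch is $\hat\beta([s])$. We write $\mathcal E^\star(\Delta)$ for the least excess risk of any linear combination of the features in $\Delta$ and a constant. A lower bound on $\mathcal E^\star$ applies to every refit of the output layer, even with an intercept and unlimited fresh data.

## 3 Motivating Examples

Take $m=\mathbf 1_k$, $\sigma=0$ and $n=d^{5/2}$. The quadratic part of $f$ has variance $2k$. The table shows the limit of $\mathcal E/(2k)$ given by our theorems at $s\approx0.68\,d^2$, which is $x=4$ in (1) below. The entries are the same for $p=d^3$ and for $p=d^{100}$.

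| Neurons kept | $k=1$ | $k=2$ | $k=8$ | $k=32$ |
|---|---|---|---|---|
| $s$ random | 1/5 | 1/5 | 1/5 | 1/5 |
| $s$ largest | 1/9 | 1/5 | 1/2 | 4/5 |
| $s/2$ largest and $s/2$ random | 0 | 0 | 0 | 0 |

The rank-one target of [1] is the only member of this family for which pruning helps in this regime.

## 4 Understanding the Limits of Retraining

This section is informal. Give neuron $j$ the *alignment* $Q_j=\sum_l m_l((u_l\cdot r_j)^2-1)$. Up to scale, its trained weight is $Q_j$ plus Gaussian noise. When the noise is small, pruning does keep the best-aligned neurons.

However, all ReLU neurons share a component proportional to $\|a\|$, which an intercept cannot cancel. The retrained coefficients must therefore nearly sum to zero. As a result, only *differences* in alignment are useful, and a set of neurons is worth the variance of its alignments.

For $m=\mathbf 1_k$, random neurons have alignment variance $2k$. Above a high threshold, the overshoot of a chi-squared variable is nearly exponential with variance $4$. More width raises the threshold but leaves this variance unchanged, so the gain is $4/(2k)$.

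Noise in the weights spreads out the selected alignments, which helps at first. This noise grows with $n$, and eventually it decides the selection. It is present even when $\sigma=0$, because the network is positively homogeneous of degree one and $f$ is not.

## 5 Main Results

### 5.1 Exact Risk of the Pruned Model

**Assumption 1.** For an arbitrarily small fixed $\delta>0$, as $d\to\infty$,
$$d^2(\log d)^{-1/\delta}\le s\le d^2/\delta,\qquad d^{2+\delta}\le n\le d^{4-\delta},\qquad nd^{\delta}\le p\le d^{1/\delta}.$$

**Assumption 2.** The rank $k$ and the vector $m$ are fixed, with $m_1=\|m\|_\infty=1$. Also $\|v\|\le1$ and $0\le\sigma\le1$, where $\sigma$ may depend on $d$.

Thus $\|m\|^2$ is the stable rank of the quadratic form. We call the target *one-sided* if $\min_l m_l>-1$. This includes all positive semidefinite forms. Put $\alpha=s/p$ and $L=\log(p/s)$, so that $L\asymp\log d$.

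**Definition 1 (Selection covariance).** Let $x=x(s)>0$ solve
$$(\pi-3)\,x+\frac{x}{1+x}=\frac{2s}{d^2},\tag{1}$$
and set
$$\bar\sigma^2=\sigma^2+\frac{(\sum_l m_l)^2+2\|m\|^2}{2d},\qquad b^2=\frac{2n\bar\sigma^2}{(\pi-3)d^2}.$$
For independent standard normals $g_1,\dots,g_k,H$, let
$$Q=\sum_l m_l(g_l^2-1),\qquad S=Q+bH.$$
Choose $t^\star$ with $\mathbb P(|S|>t^\star)=\alpha$. The *selection covariance* and the *gain* are
$$\Gamma=\tfrac12\operatorname{Cov}\big((g_1^2,\dots,g_k^2)\,\big|\,|S|>t^\star\big),\qquad G=\frac{m^\top\Gamma m}{\|m\|^2}.$$

**Theorem 1 (Risk after pruning).** Under Assumptions 1 and 2, for magnitude and Hessian pruning, both $\mathcal E(\hat\beta^{RT})$ and $\mathcal E^\star(\hat\Delta)$ equal
$$2\,m^\top(I+x\Gamma)^{-1}m+o_P(1).$$
For the small model, $\mathcal E(\hat\beta([s]))=2\|m\|^2/(1+x)+o_P(1)$.

By Jensen's inequality,
$$2\,m^\top(I+x\Gamma)^{-1}m\ \ge\ \frac{2\|m\|^2}{1+Gx}.\tag{2}$$
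Equality holds for $m=\mathbf 1_k$, which by symmetry is an eigenvector of $\Gamma$. Training from scratch corresponds to $G=1$.

### 5.2 From the Exact Risk to Lower Bounds

Assumptions 1 and 2 remain in force. Define
$$n_\star=\frac{4(\pi-3)\,d^2\log(p/s)}{\bar\sigma^2},\qquad\text{so that}\qquad b^2=8L\,\frac{n}{n_\star}.$$

**Theorem 2 (Gain from pruning).**

(i) If the target is one-sided and $\limsup n/n_\star<1$, then
$$G=(1+o(1))\,\frac{2+b^2/2}{\|m\|^2}.$$

(ii) If $n_\star/n\to\lambda^2$ with $0\le\lambda<1$, then $\Gamma$ converges to $\frac12\operatorname{Cov}(g_1^2,\dots,g_k^2)$ computed under the Gaussian law reweighted by $\cosh(\lambda Q/2)$. In particular, $\Gamma$ is bounded, and $\Gamma\to I$ if $\lambda=0$.

**Corollary 1 (Limits of width).** Let the target be one-sided, $\sigma=0$ and $n\le d^{3-\delta}$. Then
$$\mathcal E^\star(\hat\Delta)\ \ge\ \frac{2\|m\|^2}{1+2x/\|m\|^2}-o_P(1)\ \ge\ \mathcal E(\hat\beta([2s]))-o_P(1).$$
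For $m=\mathbf 1_k$, the retrained model attains the first bound. If $\|m\|^2>2$ and $s\asymp d^2$, then $\mathcal E^\star(\hat\Delta)$ exceeds $\mathcal E(\hat\beta([s]))$ by a positive constant with probability approaching one.

*Proof.* Here $b\to0$, so (2) and Theorem 2(i) give the first bound and the equality case. The left side of (1) is concave, increasing and zero at zero. Hence $x(2s)\ge2x(s)$, which gives the second bound because $\|m\|\ge1$. The last claim follows by comparing with Theorem 1. ∎

For $m=\mathbf 1_k$, the ratio of the pruned risk to the small model's risk is $(1+x)/(1+2x/k)+o_P(1)$. This is arbitrarily large when $k$ and $s/d^2$ are large constants.

One-sidedness cannot be dropped. For $m=(1,-1)$, symmetry makes $m$ an eigenvector of $\Gamma$ and makes the conditional mean of $Q$ zero. Since $t^\star\to\infty$, the gain diverges.

**Corollary 2 (Limits of data).** Let $m=\mathbf 1_k$ and $d^2/\log d\ll s\ll d^2$, and suppose $n/n_\star\to\eta$. Then
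$$\mathcal E(\hat\beta^{RT})\xrightarrow{P}\begin{cases}0,&0<\eta<1,\\ 2k,&\eta>1.\end{cases}$$

*Proof.* We have $x\asymp s/d^2$. In the first case $G\asymp\log d$, so $Gx\to\infty$. In the second case $G=O(1)$, so $Gx\to0$. ∎

The value $2k$ is the excess risk of the best affine predictor. For the noiseless target of [1], the threshold is
$$n_\star=\tfrac83(\pi-3)\,d^3\log(p/s).$$
For any fixed $\sigma>0$, Assumption 1 forces $n/n_\star\to\infty$. Pruning then has the same asymptotic risk as training from scratch.

Finally, the trained model does contain a good small subnetwork.

**Proposition 1 (Mixed selection).** Let $m=\mathbf 1_k$, $\limsup n/n_\star<1$ and $s\gg d^2/\log^2d$. Let $\Delta$ consist of the first $\lfloor s/2\rfloor$ neurons and the $\lfloor s/2\rfloor$ neurons with largest $|\hat\beta_j|$. Then $\mathcal E(\hat\beta(\Delta))\to0$ in probability.

## 6 Conclusions and Future Directions

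Least squares identifies well-aligned neurons, but keeping only those neurons can waste the benefit of width or reverse it. This is consistent with the linear-model theorems of [1], and it limits how far their conclusions extend to random features.

Our results are asymptotic and make no quantitative claim about the dimension $d=10$ used in [1]. They do not cover $p\asymp n$, superpolynomial widths, iterative pruning, or a trained first layer. These are natural next cases.

## Organization of the Supplementary Material

1. Section A collects notation and tools.
2. Section B describes the trained weights and the selected neurons.
3. Section C computes the approximation error of selected neurons.
4. Section D treats retraining and proves Theorem 1.
5. Section E proves Theorem 2 and Proposition 1.

## A Notation and Useful Results

Constants $c,C>0$ do not depend on $d$ and may change between lines. "Wpa 1" means with probability approaching one. *Negligible* means smaller than every power of $d$.

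We write $U\prec V$, or $U=O_\prec(V)$, if $\mathbb P(|U|>d^\epsilon V)$ is negligible for every $\epsilon>0$, uniformly in any indices. Such bounds survive polynomially many union bounds. They pass to expectations when $|U|\le d^C$ and $V\ge d^{-C}$ is deterministic.

**Spherical harmonics.** Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\|\cdot\|_t$ denote the $L^t(\omega)$ norm. Let $Y(w)\in\mathbb R^N$ list orthonormal harmonics of degrees $0,1,2$. Then $\|Y(w)\|^2=N\sim d^2/2$. We identify a polynomial of degree at most two with its coefficient vector, and write $\Pi$ for the projection onto degree two. Put
$$q_l(w)=d(u_l\cdot w)^2-1,\qquad q=\sum_l m_lq_l .$$
These are harmonics of degree two, with $\langle q_l,q_{l'}\rangle=2\cdot\mathbf 1_{l=l'}+O(1/d)$.

Let $\psi(t)=\sqrt d\,t_+$. By the Funk–Hecke formula, the kernel $\psi(w\cdot w')$ acts on degree-$\ell$ harmonics as a scalar $\xi_\ell$. Write
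$$\psi(w\cdot w')=Y(w)^\top D\,Y(w')+\chi_w(w'),$$
where $D$ is diagonal with entries $\xi_0,\xi_1,\xi_2>0$. Each moment of $\chi_w$ is bounded. Comparing the moments of a coordinate of $\sqrt d\,w$ with Gaussian moments gives, up to factors $1+O(1/d)$,
$$\xi_0^2=\frac1{2\pi},\quad \xi_1^2=\frac1{4d},\quad \xi_2^2=\frac1{2\pi d^2},\quad \kappa:=\|\chi_w\|_2^2=\frac{\pi-3}{4\pi},\quad \gamma:=\frac{\xi_2^2}{\kappa}=\frac{2}{(\pi-3)d^2}.$$
Since $t_+-t/2$ is even, $\xi_3=0$. Parseval's identity gives $\sup_{\ell\ge\ell_0}|\xi_\ell|=O(d^{-\ell_0/2})$ for fixed $\ell_0$. Hence the operator $T\phi(w)=\langle\chi_w,\phi\rangle$ has norm $O(d^{-2})$.

Call a probability measure $\nu$ *tame* if $d\nu/d\omega\le d^C$. For $w$ drawn from a tame measure, a polynomial $\varphi$ of bounded degree, and any $\phi\in L^2(\omega)$,
$$\varphi(w)\prec\|\varphi\|_2,\qquad T\phi(w)\prec d^{-2}\|\phi\|_2.\tag{3}$$
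It suffices to check this for $\nu=\omega$. The first bound follows from hypercontractivity, $\|\varphi\|_t\le C_t\|\varphi\|_2$ [14]. For the second, apply the first to the part of $T\phi$ below degree $\ell_0$, apply Markov's inequality to the rest, and take $\ell_0$ arbitrarily large. The bounds (3) also hold for $L^2(\nu)$ norms.

The next lemma adapts the decoupling argument of [11] to tame measures.

**Lemma 1.** Let $w_1,\dots,w_{n'}$ be i.i.d. from a tame measure, with $n'\le d^{4-\delta}$. The matrix $M_{ij}=\langle\chi_{w_i},\chi_{w_j}\rangle$ satisfies $\mathbb E\|M-\kappa I\|\le d^{-c}$.

*Proof.* Let $e=\mathbb E\|M-\kappa I\|$, and let $J$ be a uniformly random subset of $[n']$. Then $M-\kappa I$ is four times the average over $J$ of the zero-padded block $M_{J,J^c}$. So $e\le4\,\mathbb E\|M_{J,J^c}\|$.

Given $J$ and $(w_j)_{j\notin J}$, the rows of this block are i.i.d. The inner product of row $i$ with a unit vector is $T\phi(w_i)$ for some $\phi$ with $\|\phi\|_2^2\le\|M_{J^c,J^c}\|$. By (3), the second-moment matrix of a row has norm at most $d^{-4+\epsilon}\|M_{J^c,J^c}\|$, and each entry is $O_\prec(d^{-2})$.

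Independent positive semidefinite matrices of size at most $n'$ satisfy [15]
$$\mathbb E\Big\|\sum_i Z_i\Big\|\le2\Big\|\sum_i\mathbb EZ_i\Big\|+C\log(2n')\,\mathbb E\max_i\|Z_i\|.$$
Applied to the outer products of the rows, this gives $e^2\le Cn'd^{-4+2\epsilon}(1+e)$. Take $\epsilon=\delta/4$. ∎

Put $\bar a_i=a_i/\|a_i\|$. Let $\mathbf Y$ have rows $Y(\bar a_i)^\top$, and let $M$ be the matrix of Lemma 1 for the $\bar a_i$. By that lemma and the matrix Chernoff bound, wpa 1,
$$\max_{i\ne i'}|\bar a_i\cdot\bar a_{i'}|\le d^{-1/3},\qquad\|M-\kappa I\|\le d^{-c},\qquad \tfrac n2I\preceq\mathbf Y^\top\mathbf Y\preceq2nI.\tag{4}$$

**Lemma 2.** Fix inputs satisfying (4). Let $h=\varphi+\sum_i\zeta_i\chi_{\bar a_i}$ with $\deg\varphi\le2$. Then $\|h\|_t\le C_t\|h\|_2$ for every even $t$. In particular, $h(w)\prec\|h\|_2$ for $w\sim\omega$.

*Proof.* Let $\phi$ be the ReLU minus its Hermite projection onto degrees at most $6t$. For $r\sim\mathcal N(0,I_d)$, put $R=\sum_i\zeta_i\phi(r\cdot\bar a_i)$ and expand $\mathbb ER^t$. Tuples in which every index is repeated contribute at most $C_t\|\zeta\|^t$.

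Suppose an index $i$ occurs exactly once. By (4), the projection of $\bar a_i$ onto the span of the other vectors in the tuple has length $\varrho\le C_td^{-1/3}$. Condition on the projection of $r$ onto that span. By Mehler's formula, the conditional expectation of $\phi(r\cdot\bar a_i)$ has $L^2$ norm at most $\varrho^{6t}$. By Cauchy–Schwarz, such tuples contribute at most $C_td^{-2t}(\sum_i|\zeta_i|)^t\le C_t\|\zeta\|^t$, since $n\le d^4$.

Now take conditional expectations given $r/\|r\|=w$. Homogeneity of the ReLU shows that $h=\varphi'+R'$, where $\deg\varphi'\le6t$ and $\|R'\|_t\le C_t\|\zeta\|$. Hypercontractivity gives $\|h\|_t\le C_t(\|h\|_2+\|\zeta\|)$. Finally, $\|h\|_2^2\ge\zeta^\top M\zeta\ge c\|\zeta\|^2$. ∎

**Density comparison.** Consider a standard Gaussian vector of fixed dimension, and change its covariance by at most $\eta\le\log^{-3}d$. Then
$$\text{every probability changes by a factor }1+O(\eta\log^2d),\text{ plus a negligible term.}\tag{5}$$
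To see this, compare the two densities on the ball of radius $\log d$. The same argument compares $(\sqrt d\,u_l\cdot w)_{l\le k}$, for $w\sim\omega$, with $g$, giving a factor $1+O(d^{-1/2})$.

## B Distribution of the Selected Neurons

### B.1 The trained weights

Put $w_j=r_j/\|r_j\|$ and $\rho_j=\|r_j\|/\sqrt d$. On the sphere, define
$$F=q+\sum_lm_l,\qquad \tilde f(w)=\sqrt d\,v\cdot w+F(w)=:\theta^\top Y(w).$$
The rescaled labels are
$$\tilde y_i:=\frac{\sqrt d\,y_i}{\|a_i\|}=\tilde f(\bar a_i)+\frac{\|a_i\|-\sqrt d}{\sqrt d}F(\bar a_i)+\frac{\sqrt d}{\|a_i\|}\sigma z_i .$$

Let $z_i'$ be the standard normal quantile transform of $\|a_i\|$. The Berry–Esseen theorem and bounded fourth moments give $\mathbb E(\|a_i\|-\sqrt d-z_i'/\sqrt2)^2\le d^{-c}$. Therefore
$$\tilde y=\mathbf Y\theta+\varepsilon+\varepsilon',\qquad\varepsilon_i=\frac{F(\bar a_i)z_i'}{\sqrt{2d}}+\sigma z_i,$$
where, wpa 1, $\|\varepsilon\|\le2\bar\sigma\sqrt n$ and $\|\varepsilon'\|\le d^{-c}\bar\sigma\sqrt n$. Given the directions $\bar a_i$, the $\varepsilon_i$ are independent centered Gaussians with variances $V(\bar a_i)$, where $V=\sigma^2+F^2/(2d)$. Define
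$$Z(w)=\frac{\xi_2}{\kappa}\sum_i\varepsilon_i\chi_{\bar a_i}(w).$$
This field is independent of the neurons.

**Lemma 3.** Wpa 1,
$$\max_{j\le p}\big|\xi_2p\sqrt d\,\hat\beta_j-q(w_j)-Z(w_j)\big|\le d^{-c}(1+b).$$
The same holds with $\hat\beta_j$ multiplied by $(2(X^\top X)_{jj}/(nd))^{1/2}$.

*Proof.* Let $\Psi(w)=(\psi(w\cdot\bar a_i))_{i\le n}$, and put
$$\hat K=\frac1p\sum_j\rho_j^2\Psi(w_j)\Psi(w_j)^\top,\qquad K=\mathbb E_r\hat K=\mathbf YD^2\mathbf Y^\top+M.$$
Rescaling the interpolation equations does not change their minimum-norm solution. So, when $\hat K$ is invertible,
$$p\sqrt d\,\hat\beta_j=\rho_j\Psi(w_j)^\top\hat K^{-1}\tilde y.$$

*Infinite width.* Put $\zeta=K^{-1}\tilde y$ and $\hat\theta=D^2\mathbf Y^\top\zeta$. We compare
$$h=\Psi^\top\zeta=Y^\top D^{-1}\hat\theta+\sum_i\zeta_i\chi_{\bar a_i}\qquad\text{with}\qquad h_0=Y^\top D^{-1}\theta+Z/\xi_2 .$$
From $M\zeta=\tilde y-\mathbf Y\hat\theta$ we get
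$$\hat\theta-\theta=(D^{-2}+\mathbf Y^\top M^{-1}\mathbf Y)^{-1}\big(\mathbf Y^\top M^{-1}(\varepsilon+\varepsilon')-D^{-2}\theta\big).$$
On (4), the inverse has norm $O(1/n)$, and conditional Gaussianity gives $\|\mathbf Y^\top M^{-1}\varepsilon\|\prec\bar\sigma\sqrt{nN}$. Hence, wpa 1,
$$\|\hat\theta-\theta\|\le C(d^2/n+d^{-c}\bar\sigma),\qquad\|\zeta-\varepsilon/\kappa\|\le C\sqrt n\,(d^2/n+d^{-c}\bar\sigma).$$
Since $b\asymp\bar\sigma\sqrt n/d$ and $n\ge d^{2+\delta}$, it follows that
$$\xi_2\|h-h_0\|_2\le d^{-c}(1+b),\qquad\xi_2\|h_0\|_2\le C(1+b).\tag{6}$$
Also, $\xi_2h_0-q-Z$ is an affine function of norm $O(d^{-1/2})$.

*Finite width.* Condition on data satisfying (4) and (6). Then $K\succeq cI$ and $\|\Psi(w)\|^2\le2n$. After truncating $\rho_j^2$ at $2$, the matrix Bernstein inequality gives
$$\|K^{-1/2}\hat KK^{-1/2}-I\|\prec\sqrt{n/p}.$$
The same holds for the matrix $\hat K_j$ that omits the $j$th summand. So $h_j=\Psi^\top\hat K_j^{-1}\tilde y$ satisfies $\|h_j-h\|_2\prec\sqrt{n/p}\,\|h\|_2$.

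The function $h_j$ is independent of $w_j$. Lemma 2 and (6) therefore give
$$\xi_2(h_j-h_0)(w_j)\prec d^{-c}(1+b),\qquad\xi_2h_0(w_j)\prec1+b.$$
By the Sherman–Morrison formula, $p\sqrt d\,\hat\beta_j=\rho_jh_j(w_j)/(1+O_\prec(n/p))$. Both $\rho_j$ and $2(X^\top X)_{jj}/(nd)$ equal $1+O_\prec(d^{-1/2})$. A union bound over $j$ completes the proof. ∎

### B.2 Thresholding the weights

Call $t$ *admissible* if $\mathbb P(|S|>t)=\alpha(1+O(d^{-c}))$ for some $c>0$. Since $\alpha\to0$, this forces $t/(1+b)\to\infty$.

The variable $S+\sum_lm_l$ can be rescaled by rescaling $g$ and $H$. Applying (5) to each tail shows that, for admissible $t$ and $0\le\eta\le C\log^{-4}d$,
$$\mathbb P\big(|S|>t\pm\eta(1+b)\big)=\mathbb P(|S|>t)\big(1+O(\eta\log^2d)\big)+\text{negligible}.\tag{7}$$

**Definition 2.** A pair $(\nu,\bar\nu)$ of tame measures is *regular* if:

1. the density of $\bar\nu$ is a function of $q_1,\dots,q_k$;
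2. $\int(1+q_l)\,d\bar\nu\ge\log^{-C}d$ for every $l$;
3. $\big\|\int\varphi Y\,d(\nu-\bar\nu)\big\|\le d^{-c}$ for $\varphi\in\{1,q_1,\dots,q_k\}$.

For such a pair, put $\bar\Gamma=\frac12\operatorname{Cov}_{\bar\nu}(q_1,\dots,q_k)$.

For a threshold $t$, define
$$\mathcal A_t=\{w:|q(w)+Z(w)|>t\},\qquad\bar P(w)=\mathbb P_H(|q(w)+bH|>t).$$

**Lemma 4.** Let $t$ be admissible. Wpa 1,
$$\omega(\mathcal A_t)=\mathbb P(|S|>t)\,(1+O(d^{-c_1})),$$
where $c_1>0$ depends only on $\delta$. Moreover, wpa 1, the measures $\nu=\omega(\cdot\,|\,\mathcal A_t)$ and $\bar\nu\propto\bar P\omega$ form a regular pair with $\bar\Gamma=\Gamma+o(1)$.

*Proof.* *The measure $\bar\nu$.* Density comparison gives $\int\bar P\,d\omega=\mathbb P(|S|>t)(1+O(d^{-1/2}))$. So $\bar\nu$ is tame, and it clearly satisfies condition 1. The events $\{|S|>t\}$ and $\{|S|>t^\star\}$ are nested, and their probabilities have ratio $1+O(d^{-c})$. Truncating at $\|g\|\le\log d$ then gives $\bar\Gamma=\Gamma+o(1)$.

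For condition 2, let $\eta=\log^{-4}d$, and let $S'$ be $S$ with $g_l$ set to zero. Put $\alpha'=\mathbb P(|S'|>t-\eta)$. Independence and (7) give
$$\mathbb P(g_l^2\le\eta)\,\alpha'\le\mathbb P(|S|>t-2\eta)\le2\alpha.$$
Hence $\mathbb P(g_l^2\le\eta^2,\,|S|>t)\le\mathbb P(g_l^2\le\eta^2)\,\alpha'\le C\sqrt\eta\,\alpha$. Thus $\mathbb E[g_l^2\mid|S|>t]\ge\eta^2/2$, and density comparison transfers this to $\bar\nu$.

*Covariance of $Z$.* Draw $w,w'$ independently from $\omega$. Given these and the $\bar a_i$, the pair $(Z(w),Z(w'))$ is Gaussian, with covariance
$$\frac\gamma\kappa\sum_iV(\bar a_i)\chi_w(\bar a_i)\chi_{w'}(\bar a_i).$$
Given $w,w'$, Rosenthal's inequality shows that the sum deviates from its mean by $O_\prec(\bar\sigma^2\sqrt n)$. By (3), the mean is $n\,T(V\chi_{w'})(w)\prec n\bar\sigma^2d^{-2}$.

For the variance, the corresponding mean is $n\int V\chi_w^2\,d\omega$. The kernel $\chi_w^2$ has eigenvalue $\kappa$ on constants and, by Parseval's identity, eigenvalues $O(d^{-1/2})$ on all other degrees. Since $V$ has degree four and $\int V\,d\omega=\bar\sigma^2(1+O(1/d))$, this mean is $n\kappa\bar\sigma^2(1+O_\prec(d^{-1/2}))$. So the variances are $b^2(1+O_\prec(d^{-1/2}))$, and the correlation is $O_\prec(d^{-1-\delta/2})$.

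*Condition 3.* Let $P(w)$ be the probability that $w\in\mathcal A_t$, given the $\bar a_i$. By (5), up to negligible terms,
$$P(w)-\bar P(w)\prec d^{-1/2}\bar P(w),$$
$$\operatorname{Cov}\big(\mathbf 1_{\mathcal A_t}(w),\mathbf 1_{\mathcal A_t}(w')\,\big|\,(\bar a_i),w,w'\big)\prec d^{-1-\delta/2}\bar P(w)\bar P(w').$$
By (3), $\varphi(w)\prec1$ and $Y(w)^\top Y(w')\prec d$. Expanding the square as a double integral gives
$$\mathbb E\Big\|\int(\mathbf 1_{\mathcal A_t}-P)\varphi Y\,d\omega\Big\|^2\prec d^{-\delta/2}\alpha^2.$$

For any fixed $C$, wpa 1, we have $|P-\bar P|\le d^{-1/3}\bar P+d^{-C}$ outside a set of $\omega$-measure $d^{-C}$. Since $\bar\nu$ is tame, $\int\bar P\,|\varphi|\,|e^\top Y|\,d\omega\prec\alpha$ uniformly over unit vectors $e$. Combining these bounds, wpa 1,
$$\Big\|\int(\mathbf 1_{\mathcal A_t}-\bar P)\varphi Y\,d\omega\Big\|\le d^{-c_1}\alpha.$$
Taking $\varphi=1$ and the constant coordinate of $Y$ gives the estimate of $\omega(\mathcal A_t)$, so $\nu$ is tame. Normalizing the two measures gives condition 3. ∎

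## C Approximation Error of Selected Neurons

Let $\mathcal E^0(\Delta)$ be defined like $\mathcal E^\star(\Delta)$, but without an intercept. The following proof uses the classical leave-one-out resolvent method, as in [16].

**Lemma 5.** Let $(\nu,\bar\nu)$ be regular, and let $\Delta$ consist of $s$ neurons whose directions are i.i.d. from $\nu$. Then both $\mathcal E^0(\Delta)$ and $\mathcal E^\star(\Delta)$ equal $2m^\top(I+x\bar\Gamma)^{-1}m+o_P(1)$.

*Proof.* **Reduction to a resolvent.** Put $\rho=\|a\|/\sqrt d$ and $\bar a=a/\|a\|$. A network has the form $\rho\sum_j\beta_j\psi(w_j\cdot\bar a)$. The target differs from $\rho\tilde f(\bar a)$ by $O(d^{-1/2})$ in $L^2$. For a function $\phi$ on the sphere with mean $\phi_0$,
$$\mathbb E(\rho\phi)^2=\|\phi\|_2^2,\qquad\operatorname{Var}(\rho\phi)=\|\phi-\phi_0\|_2^2+\operatorname{Var}(\rho)\,\phi_0^2.$$
Write $Y_j=Y(w_j)$, and let $M$ now be the matrix of Lemma 1 for the $w_j$. Up to $o(1)$, each of the two errors equals
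$$\min_\beta\Big\|\Omega\Big(\theta-D\sum_j\beta_jY_j\Big)\Big\|^2+\beta^\top M\beta.$$
Here $\Omega=I$ without an intercept. With an intercept, the constant entry of $\Omega$ is instead $\operatorname{Var}(\rho)^{1/2}\asymp d^{-1/2}$.

By Lemma 1, replacing $M$ with $\kappa I$ changes the minimum by $o_P(1)$. The resulting ridge problem has value $\tilde q^\top A\tilde q$, where
$$A=\Big(\Lambda+\gamma\sum_jY_jY_j^\top\Big)^{-1},\qquad\Lambda=\xi_2^2(\Omega D)^{-2},\qquad\tilde q=\xi_2D^{-1}\theta.$$
In both cases $0\preceq\Lambda-\Pi\preceq CI/d$, $\|A\|\le Cd^2$, and $\|\tilde q-q\|=O(d^{-1/2})$.

**Stability.** Let $\Sigma_\mu=\int YY^\top d\mu$, where $\mu$ is $\bar\nu$, $\nu$, or the empirical measure of the $w_j$. By (3) and the matrix Chernoff bound, $\|\Sigma_\mu\|\prec1$.

The block of $\Sigma_\mu$ on affine functions is at least $(\log d)^{-C}I$:

- For $\bar\nu$, it is diagonal in a suitable basis, with entries $1$, $\int(1+q_l)\,d\bar\nu$ and $1-o(1)$.
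- For $\nu$, use condition 3 with $\varphi=1$. The square of a unit affine function is a quadratic of bounded norm.
- For the empirical measure, use the matrix Chernoff bound and $s\ge d^{3/2}$.

Hence every polynomial $\varphi$ of degree at most two satisfies
$$\|\varphi-\Pi\varphi\|_2\prec\|\varphi-\Pi\varphi\|_{L^2(\mu)}\prec\|\varphi\|_{L^2(\mu)}+\|\Pi\varphi\|_2.$$
It follows that
$$\|(\Pi+x'\Sigma_\mu)^{-1}\|\prec1\qquad\text{whenever }x'>0\text{ and }1/x'\prec1.\tag{8}$$
In particular, $\|A\|\prec1$ and $\|A_j\|\prec1$, where $A_j$ omits the $j$th summand.

**Leave-one-out.** Put $\tau_j=\gamma Y_j^\top A_jY_j$ and $\tau=\gamma\,\mathbb E\operatorname{tr}A$, so that $\tau\prec1$. We have
$$A_j-A=\frac{\gamma A_jY_jY_j^\top A_j}{1+\tau_j}.$$
Thus $0\le\operatorname{tr}(A_j-A)\le\|A_j\|$. By (3), $e^\top(A_j-A)e\prec\gamma$ for each fixed unit vector $e$. The Efron–Stein inequality shows that $\gamma\operatorname{tr}A$ and $q^\top Aq$ have variances $O_\prec(d^{-2})$.

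The addition formula for harmonics gives $\|Y(w)-Y(w')\|\le C\sqrt N\|w-w'\|$. So $w\mapsto Y(w)^\top A_jY(w)$ is $CN\|A_j\|$-Lipschitz, with $\omega$-mean $\operatorname{tr}A_j$. Concentration on the sphere and tameness give $\tau_j-\gamma\operatorname{tr}A_j\prec d^{-1/2}$. Therefore $\mathbb E(\tau_j-\tau)^2\prec1/d$.

Now use the identity
$$I=A\Lambda+\sum_j\frac{\gamma A_jY_jY_j^\top}{1+\tau_j}.\tag{9}$$
Take expectations and test against unit vectors $e,e'$. By (3), $e^\top A_jY_j\prec1$ and $Y_j^\top e'\prec1$. With $x'=s\gamma/(1+\tau)$, we obtain
$$\|I-(\mathbb EA)(\Pi+x'\Sigma_\nu)\|\prec d^{-1/2}.$$
By (8),
$$\tilde q^\top A\tilde q=q^\top(\Pi+x'\Sigma_\nu)^{-1}q+o_P(1).$$

Next, take the expected trace of (9) and multiply by $\gamma$. Since $\operatorname{tr}(A(I-\Lambda))\prec d$, this gives
$$\frac1{\pi-3}=\tau(1+x')+o(1).$$
Substituting into $s\gamma=x'(1+\tau)$ shows that $x'$ solves (1) up to a factor $1+o(1)$. The left side of (1) has derivative between $\pi-3$ and $\pi-2$, so $x'/x\to1$.

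**Reduction to $k$ dimensions.** Consider the group generated by sign changes of the $u_l$ and orthogonal maps of their orthogonal complement. The polynomials of degree at most two that it fixes form $\mathcal V=\operatorname{span}(1,q_1,\dots,q_k)$. Both $\Pi$ and $\Sigma_{\bar\nu}$ commute with the group, so they preserve $\mathcal V$.

Thus $(\Pi+x'\Sigma_{\bar\nu})^{-1}q\in\mathcal V$. The resolvent identity, (8) and condition 3 let us replace $\Sigma_\nu$ with $\Sigma_{\bar\nu}$ at a cost of $o(1)$. Finally,
$$q^\top(\Pi+x'\Sigma_{\bar\nu})^{-1}q=\max_{\varphi\in\mathcal V}\Big\{2\langle q,\varphi\rangle-\|\Pi\varphi\|_2^2-x'\!\int\varphi^2\,d\bar\nu\Big\}.$$
Optimizing the constant term of $\varphi$ turns the integral into a variance. Up to $o(1)$, what remains is
$$\max_{\zeta\in\mathbb R^k}\big\{4m^\top\zeta-2\|\zeta\|^2-2x'\zeta^\top\bar\Gamma\zeta\big\}=2m^\top(I+x'\bar\Gamma)^{-1}m.$$
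Since $x'/x\to1$, the lemma follows. ∎

## D Retraining and Proof of Theorem 1

We use the isometry estimate of Rudelson and Zhou [17, Section 4], which underlies their Theorem 1.8. Let $U\in\mathbb R^{p'}$ satisfy $\|U\|_\infty\le B$. Suppose $\mathbb E(\beta^\top U)^2\ge\lambda_0\|\beta\|^2$ for all $s'$-sparse $\beta$. For $0<\eta<1$, put $n_0=CB^2s'\log p'/(\lambda_0\eta^2)$. If $n\ge n_0\log^3n_0$, then $n$ independent copies of $U$ satisfy
$$(1-\eta)^2\,\mathbb E(\beta^\top U)^2\le\frac1n\sum_i(\beta^\top U_i)^2\le(1+\eta)^2\,\mathbb E(\beta^\top U)^2$$
for all $s'$-sparse $\beta$, with probability at least $1-2\exp(-c\eta^2\lambda_0n/(B^2s'))$.

**Lemma 6.** We have $\max_{|\Delta|\le s}\big|\mathcal E(\hat\beta(\Delta))-\mathcal E^0(\Delta)\big|\to0$ in probability.

*Proof.* Condition on neurons for which all $|w_j\cdot w_{j'}|$, $j\neq j'$, and all $|w_j\cdot u_1|$ are at most $d^{-1/2}\log d$. This holds wpa 1. Consider
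$$\phi=\beta_0f+\sum_j\beta_j(w_j\cdot a)_+$$
with at most $s+1$ nonzero coefficients. In this proof, $\|\phi\|$ is the Gaussian $L^2$ norm and $\|\phi\|_n$ is the empirical norm.

The sixth Hermite coefficient of the ReLU is nonzero. So the degree-six component of $\phi$ has squared norm a fixed positive multiple of $\sum_{j,j'}\beta_j\beta_{j'}(w_j\cdot w_{j'})^6$. Gershgorin's theorem gives $\sum_{j\ge1}\beta_j^2\le C\|\phi\|^2$. Pairing $\phi$ with $(u_1\cdot a)^2-1$ gives
$$|\beta_0|\le C\|\phi\|+C\sum_{j\ge1}|\beta_j|(w_j\cdot u_1)^2\le C\|\phi\|\log^2d.$$
Thus $U=(f(a),(w_1\cdot a)_+,\dots,(w_p\cdot a)_+)$ has $\lambda_0\ge c\log^{-4}d$ at sparsity $s+1$.

Set $U$ to zero when $\|U\|_\infty>\log^2d$. This changes its second moments negligibly and, wpa 1, changes no sample. The isometry estimate with $\eta=1/\log d$ gives $\|\phi\|_n=(1+o(1))\|\phi\|$ for all such $\phi$ simultaneously.

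Let $P_\Delta$ project onto the columns of $X$ in $\Delta$. Chi-squared tails and a union bound give $\max_{|\Delta|\le s}\|P_\Delta z\|^2\le Cs\log p$ wpa 1. So the least-squares predictor $\hat f$ and the best population predictor $f_\Delta$ satisfy
$$\|\hat f-f\|_n\le\|f_\Delta-f\|_n+C\sqrt{s\log p/n}.$$
Applying the isometry on both sides proves the lemma. ∎

**Proof of Theorem 1.** Let $J(t)=\{j:w_j\in\mathcal A_t\}$. Choose $c_2\in(0,1/2)$ smaller than the exponent in Lemma 3 and than $c_1$. Define $t_\pm$ by
$$\mathbb P(|S|>t_\pm)=(1\pm d^{-c_2})\alpha.$$
Given the data, $|J(t)|$ is binomial with mean $p\,\omega(\mathcal A_t)$. By Lemma 4, $|J(t_-)|\le s\le|J(t_+)|$ wpa 1.

By Lemma 3, every rescaled pruning score is within $\eta=d^{-c_2}(1+b)$ of $|q(w_j)+Z(w_j)|$. A member of $J(t_-+2\eta)$ can be outranked only by members of $J(t_-)$. A neuron outside $J(t_+-2\eta)$ is outranked by every member of $J(t_+)$. Hence, wpa 1,
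$$J(t_-+2\eta)\subset\hat\Delta\subset J(t_+-2\eta).\tag{10}$$

By (7), both thresholds in (10) are admissible, so both sets have size $(1+o_P(1))s$. Given the data and either index set, its directions are i.i.d. from the corresponding measure $\nu$ of Lemma 4. By Lemma 5, $\mathcal E^0$ and $\mathcal E^\star$ of both sets equal $2m^\top(I+x\Gamma)^{-1}m+o_P(1)$.

Both errors are monotone under inclusion, so the same holds for $\hat\Delta$. Lemma 6 is uniform over supports, so it gives the risk of $\hat\beta^{RT}$ although $\hat\Delta$ depends on the data. For the small model, apply Lemmas 5 and 6 with $\nu=\bar\nu=\omega$. ∎

## E Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2(i).** We use exponential tilting. Let $U=\sum_{l:m_l=1}g_l^2$, a chi-squared variable with $k_1\ge1$ degrees of freedom, and let $W=S-U$. One-sidedness gives $|m_l|<1$ for every square appearing in $W$. So, for some $\epsilon_0>0$,
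$$\mathbb Ee^{\vartheta W}\le Ce^{\vartheta^2b^2/2}\qquad\text{for }|\vartheta|\le\tfrac12+\epsilon_0.\tag{11}$$

Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{W/2}$. Under this law, $H\sim\mathcal N(b/2,1)$. Let $E$ be an independent exponential variable of mean one. Substituting $U=t+2E-W$ in the chi-squared density gives, for any test function $\Phi$,
$$\mathbb E[\Phi(S,H);\,S>t]=c_m\,e^{-t/2+b^2/8}\;\tilde{\mathbb E}\big[\Phi(t+2E,H)\,(t+2E-W)_+^{k_1/2-1}\big].\tag{12}$$
Here $c_m>0$ depends only on $m$, and the power is zero when its base is not positive.

By assumption, $b^2\le(8-c)L$. Suppose that $\mu:=t-b^2/2$ is positive and of order $L$. Under the tilted law, $W-b^2/2=O_P(\sqrt L)$. Hence
$$\Theta=\big((t+2E-W)/\mu\big)_+^{k_1/2-1}\xrightarrow{P}1.$$

Moreover, $\Theta$ is bounded in $L^{3/2}$. This is clear for $k_1\ge2$. For $k_1=1$, the variable $t+2E-W$ has conditional density at most $1/2$ given $W$. It can lie below $\mu/2$ only if $W-b^2/2>\mu/2$, which has tilted probability at most $e^{-cL}$. That region contributes at most $C\mu e^{-cL}$ to $\tilde{\mathbb E}\Theta^{3/2}$.

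Thus $\Theta\to1$ in $L^{5/4}$, and (12) gives $\mathbb P(S>t)=e^{-t/2+b^2/8+o(L)}$. Since $S\ge W$, applying (11) with $\vartheta=-1/2-\epsilon$ for a small fixed $\epsilon>0$ gives
$$\mathbb P(S<-t)\le Ce^{-t/2+b^2/8-\epsilon\mu+\epsilon^2b^2/2}\le e^{-cL}\,\mathbb P(S>t).$$

These estimates apply at $t=2L+b^2/4\pm\epsilon'L$ for every small fixed $\epsilon'>0$. They show that $t^\star=2L+b^2/4+o(L)$, so they also apply at $t^\star$.

Conditionally on $|S|>t^\star$, the lower tail has probability at most $d^{-c}$. Truncating at $\|g\|\le\log d$ shows that it contributes $o(1)$ to the first two moments of $Q-\mu$. On the upper tail, (12) represents
$$Q-\mu=2E-b(H-b/2).$$
By Hölder's inequality, the weight $\Theta$ changes the first two moments of $(Q-\mu)/(1+b)$ by $o(1)$. Therefore
$$\mathbb E[Q\mid|S|>t^\star]\asymp L,\qquad\operatorname{Var}(Q\mid|S|>t^\star)=(1+o(1))(4+b^2).\tag{13}$$
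The gain $G$ is this variance divided by $2\|m\|^2$. ∎

**Proof of Theorem 2(ii).** Here $\sqrt{2L}/b\to\lambda/2$. Let $\bar\Phi$ be the standard normal tail, and set
$$R_t(Q)=\frac{\mathbb P(|S|>t\mid g)}{\bar\Phi(t/b)}=\frac{\bar\Phi((t-Q)/b)+\bar\Phi((t+Q)/b)}{\bar\Phi(t/b)}.$$
The normal hazard rate is increasing and lies in $[y,y+1]$ at $y\ge0$. Hence
$$1\le R_t(Q)\le2\exp\big((t/b+1)|Q|/b\big).$$

Suppose $t/(b\sqrt{2L})$ lies in a sufficiently small fixed neighborhood of $1$. Since $\lambda<1$ and $|Q|\le\|g\|^2+k$, the upper bound is at most $Ce^{(1/2-c)\|g\|^2}$. This is Gaussian-integrable against every polynomial.

It follows that $\mathbb P(|S|>t)\asymp\bar\Phi(t/b)$ on this range, so $t^\star=(1+o(1))b\sqrt{2L}$. The hazard rate bounds then give $R_{t^\star}(Q)\to2\cosh(\lambda Q/2)$ pointwise. Dominated convergence completes the proof. ∎

**Proof of Proposition 1.** Apply (10) at sparsity $\lfloor s/2\rfloor$. Wpa 1, the largest neurons include $J(t)$ for an admissible $t$, and at least $s/3$ members of $J(t)$ lie outside the first $\lfloor s/2\rfloor$ indices. Given the data, these members are i.i.d. from $\nu$. They are independent of the first $\lfloor s/2\rfloor$ directions, which are i.i.d. from $\omega$.

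Drawing from the two lists according to fair coins shows that $\Delta$ contains $\lfloor s/3\rfloor$ independent draws from $(\nu+\omega)/2$. This measure forms a regular pair with $(\bar\nu+\omega)/2$.

By (13), the means of $q$ under $\bar\nu$ and $\omega$ differ by order $L$. So the matrix $\bar\Gamma$ of the mixture has eigenvector $\mathbf 1_k$ with eigenvalue at least $cL^2$. Lemmas 5 and 6 give
$$\mathcal E(\hat\beta(\Delta))\le\frac{Cd^2}{sL^2}+o_P(1),$$
which tends to zero. ∎
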